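# The Price of Straight Edges in Stratified Space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly embedded graph can be learnt from a noisy sample when its vertices and edges are well separated. We ask how large an embedding, and so how large a sample, this separation forces on a given abstract graph. A graph of bounded degree on $N$ vertices fits into a ball of radius $O(N^{1/2})$ in $\mathbb R^3$ if its edges may bend, while straight edges in general position give radius $O(N)$. We prove that neither exponent is the correct one for straight edges. For $\Delta\ge6$, almost every $\Delta$-regular graph needs diameter $N^{\frac{2(\Delta-2)}{3(\Delta-1)}-o(1)}$, and every graph of maximum degree $\Delta$ can be embedded with diameter $N^{1-\frac1{3\Delta+6}+o(1)}$. The lower bound extends to $\mathbb R^n$. For vertices on a sphere, we show that the optimal exponent tends to $1/(n-2)$ as the degree grows.

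## 1. Introduction

Guarantees for learning a space from a point cloud come with geometric hypotheses. For a stratified space, these usually ask that distinct strata stay apart at the scale of the noise. Aanjaneya et al. [1] give such a guarantee for metric graphs. Bokor, Turner and Williams [7] give one for graphs with straight edges, in which a bend counts as a vertex of degree two, and Bokor Bleile [6] continues this work for $2$-complexes. In [7] the hypotheses concern the embedding, but the object to be learnt is an abstract graph. It is therefore natural to ask what the hypotheses cost. How small must the noise be, relative to the diameter of the data, before a given graph can satisfy them, and how many samples does it then take?

The closest earlier work concerns *thick embeddings*. Kolmogorov and Barzdin [15] showed that a graph of bounded degree on $N$ vertices embeds in a ball of radius $O(N^{1/2})$ in $\mathbb R^3$, with disjoint edges at distance at least $1$ and all vertices on the boundary sphere. This is optimal for random graphs, and the corresponding exponent in $\mathbb R^n$ is $1/(n-1)$. Gromov and Guth [12] extended the theorem to complexes, Manin and Weinberger [16] added control of angles, and [4, 17] treat other ambient spaces. All of these constructions bend the edges, which in the setting of [7] changes the graph being learnt.

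Less is known for straight edges. Gromov and Guth [12, Proposition 2.1] observe that random vertex positions give radius $O(N^{2/(n-2)})$, and a routine use of the local lemma improves this to $O(N^{1/(n-2)})$. Pósfai et al. [18] study networks of straight cylinders on randomly placed nodes, but do not optimise the positions. To our knowledge, no bound beyond the exponents $1/(n-1)$ and $1/(n-2)$ was previously available. We improve the lower exponent in every dimension and the upper exponent in $\mathbb R^3$.

**Definition 1.1 (Thick linear embedding).** Let $G$ be a finite simple graph. A *linear embedding* $|G|\subset\mathbb R^n$ places the vertices at distinct points and draws each edge as a segment, with no intersections other than those of $G$. We call the vertices and closed edges *cells*. The embedding is *$t$-thick* if any two cells without a common vertex are at distance at least $t$.

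The hypotheses of [7, Section 3] involve a noise level $\varepsilon$, a radius $R\ge12\varepsilon$, and two angles
$$\Phi=\arccos\frac{(R-\varepsilon)^2-18\varepsilon^2}{(R-\varepsilon)^2}+2\arcsin\frac{2\varepsilon}{R-\varepsilon},$$
$$\Psi=\pi-\arctan\frac{R+3\varepsilon}{6\varepsilon}+\arcsin\frac{R^2-4R\varepsilon-9\varepsilon^2}{(R+\varepsilon)\sqrt{R^2+6R\varepsilon+34\varepsilon^2}}.$$
We only use that $\Phi<\pi/2<\Psi$, and that $\Phi\to0$ and $\Psi\to\pi$ as $R/\varepsilon\to\infty$.

**Definition 1.2 (Admissible embedding).** A linear embedding is *admissible* if

1. distinct vertices are more than $9R/2+6\varepsilon$ apart,
2. each vertex is more than $3R/2+4\varepsilon$ from every edge not containing it,
3. disjoint edges are more than $5\varepsilon$ apart,
4. adjacent edges form an angle of at least $\Phi$,
5. the angle at each vertex of degree two is at most $\Psi$.

**Definition 1.3 ($\varepsilon$-sample).** An *$\varepsilon$-sample* of $|G|$ is a finite set within Hausdorff distance $\varepsilon$ of $|G|$.

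Throughout, $n\ge3$ and $\Delta\ge3$ are fixed. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but never on $N$. A property holds for *almost every* $\Delta$-regular graph if the proportion of such graphs on $\{1,\dots,N\}$ having it tends to $1$, as $N\to\infty$ with $\Delta N$ even.

We can now state our results. Fix a ratio $R/\varepsilon$ which is large in terms of $\Delta$. Let $D(N)$ be the least number such that every graph with $N$ vertices and maximum degree at most $\Delta$ has an admissible embedding in $\mathbb R^3$ of diameter at most $\varepsilon D(N)$, up to taking an infimum. Theorems 3.4 and 4.4 show that for $\Delta\ge6$,
$$N^{\frac{2(\Delta-2)}{3(\Delta-1)}-o(1)}\ \le\ D(N)\ \le\ N^{1-\frac{1}{3\Delta+6}+o(1)}.$$
Both exponents lie strictly between $1/2$ and $1$. The same bounds, multiplied by $N$, hold for the size of the smallest $\varepsilon$-sample. Thus the Kolmogorov–Barzdin theorem fails for linear embeddings by a power of $N$, and general position can be beaten by a power of $N$. We do not determine the exact exponent. For vertices on a sphere in $\mathbb R^n$, Theorem 5.2 determines it up to $O(1/\Delta)$.

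For example, every $6$-regular graph has an orthogonal grid drawing in a cube of side $O(N^{1/2})$ with at most seven bends per edge [10]. Making each bend a vertex and scaling by $6R$ gives an admissible embedding of a subdivision, which has an $\varepsilon$-sample of size $O(N^{3/2})$. Without these vertices of degree two, almost every $6$-regular graph needs $N^{23/15-o(1)}$ samples.

Section 2 collects the geometric lemmas. In Section 3 we combine them with a counting argument to prove the lower bound. Section 4 describes the embedding in $\mathbb R^3$ and proves that it is admissible. Section 5 treats vertices on a sphere, and Section 6 lists the questions which remain.

## 2. Some Geometric Lemmas

We first relate admissibility to thickness, so that we can mostly forget $R$ and $\varepsilon$.

**Lemma 2.1.**

(a) *An admissible embedding is $5\varepsilon$-thick. If it has maximum degree at most $\Delta$ and total edge length $\mathcal L$, then each of its $\varepsilon$-samples has at least $\mathcal L/(2\Delta\varepsilon)$ points.*

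(b) *For every $\theta_0>0$ there is $\kappa$ with the following property. If $R\ge\kappa\varepsilon$, then a $1$-thick embedding whose adjacent edges form angles in $[\theta_0,\pi-\theta_0]$ becomes admissible when scaled by $6R$.*

*Proof.* Thickness follows from conditions 1–3. The edges within $\varepsilon$ of a given sample are pairwise adjacent, so there are at most $\Delta$ of them. The $\varepsilon$-ball about that sample covers length at most $2\varepsilon$ of each. This proves (a). For (b), note that $6R$ exceeds the distances in conditions 1–3, and choose $\kappa\ge12$ so that $\Phi\le\theta_0$ and $\Psi\ge\pi-\theta_0$. ∎

For the lower bounds, we need to know that a large family of possible edges contains many incompatible pairs. Let $X\subset\mathbb R^n$ be finite. A segment with endpoints in $X$ is *clear* if it is at distance at least $1$ from all other points of $X$. Two distinct segments are *close* if their distance is less than $1$. The next lemma is a crossing lemma for clear segments. Its proof uses the fact, familiar from Córdoba's work on the Kakeya problem [9], that tubes at a large angle have a small intersection.

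**Lemma 2.2.** *For each $A\ge1$ there are $c,C$ such that the following holds. Let $\ell\ge6$, and let $F$ be a set of $M\ge C\ell^{n-1}$ clear segments with lengths in $[\ell,2\ell]$, all contained in a ball of radius $A\ell$. Then the number of close pairs in $F$ is at least*
$$c\,M^{2+\frac1{n-1}}\,\ell^{-n}.$$

*Proof.* Tile $\mathbb R^n$ by half-open cubes of diameter $1/4$. For a cube $Q$, let $F_Q$ consist of the segments whose middle third meets $Q$, and put $\mu_Q=|F_Q|$. For segments $e,f$ with unit directions $u,u'$, put $\delta(e,f)=\min\|u\pm u'\|$.

We claim that distinct $e,f\in F_Q$ have $\delta(e,f)>1/(4\ell)$. Suppose not, and orient them so that $\|u-u'\|\le1/(4\ell)$. Choose $p,p'\in Q$ in their middle thirds, and write
$$e=\{p+tu:-a\le t\le b\},\qquad f=\{p'+tu':-a'\le t\le b'\},$$
where $a,b,a',b'\in[2,2\ell]$. Say $b\le b'$. The endpoint $p+bu$ of $e$ is within $3/4$ of $p'+bu'\in f$. As $f$ is clear, $p+bu$ is an endpoint of $f$. It cannot be $p'-a'u'$, which is at distance $a'+b\ge4$ from $p'+bu'$. So the forward endpoints agree. The backward endpoints agree for the same reason, giving $e=f$ and proving the claim.

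By the claim and a volume comparison on the unit sphere, at most $C(1+\theta\ell)^{n-1}$ members $f$ of $F_Q$ have $\delta(e,f)\le\theta$ for a given $e$. If $\mu_Q$ exceeds a constant $C_0$, this number is at most $\mu_Q/2$ for $\theta=c\mu_Q^{1/(n-1)}/\ell$. For these cubes,
$$\sum_{\{e,f\}\subset F_Q}\delta(e,f)\ \ge\ c\,\mu_Q^{2+\frac1{n-1}}/\ell. \tag{1}$$

Any pair in $F_Q$ is close. The points of $e$ within $1/4$ of $f$ lie in an interval of length at most $1/\delta(e,f)$, so a given pair belongs to at most $C/\delta(e,f)$ of the sets $F_Q$. Hence the number of close pairs is at least a constant times the sum of (1) over all cubes with $\mu_Q>C_0$.

Each middle third meets at least $\ell$ cubes, so $\sum_Q\mu_Q\ge M\ell$. At most $C\ell^n$ cubes have $\mu_Q>0$. If $M/\ell^{n-1}$ is large enough, the cubes with $\mu_Q>C_0$ therefore contribute at least $M\ell/2$ to this sum. By convexity, the number of close pairs is at least
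$$c\,\ell^{-1}\,\ell^n\,(M\ell^{1-n})^{2+\frac1{n-1}}=c\,M^{2+\frac1{n-1}}\ell^{-n}.\qquad∎$$

On a sphere we can say more, because four coplanar vertices are then in convex position.

**Lemma 2.3.** *Let $X$ consist of $N$ points on a sphere of radius $r\ge1$ in $\mathbb R^n$. Any set $F$ of $M\ge CN^{3/2}r^{(n-2)/2}$ segments with endpoints in $X$ contains at least $cM^4N^{-4}r^{-(n-2)}$ close pairs.*

*Proof.* Fix distinct $b,b'\in X$. Choose coordinates in which $b=de$ and $b'=-de$, with $e$ a unit vector, and let $o$ be the centre of the sphere. Then $o\perp e$ and $\|o\|\le r$. For unit vectors $w\perp e$ and $\psi\in[0,\pi]$, the sphere is parametrised by
$$x(\psi,w)=\big(g+\sqrt{g^2+d^2}\big)(e\cos\psi+w\sin\psi),\qquad g=\langle o,w\rangle\sin\psi.$$
For fixed $w$, this traces a circular arc from $b$ to $b'$. The scalar factor is at most $2r$ and is $2$-Lipschitz in $g$, so
$$\|x(\psi,w)-x(\psi,w')\|\le4r\|w-w'\|.$$

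Divide the possible $w$ into $W\le Cr^{n-2}$ classes of diameter less than $1/(4r)$, using the same $W$ for all $b,b'$. Suppose $a=x(\psi,w)$ and $a'=x(\psi',w')$ are distinct points of $X\setminus\{b,b'\}$, with $w,w'$ in one class and $\psi\le\psi'$. The points $b,\ a,\ a''=x(\psi',w),\ b'$ occur in this order on a circle, so $\overline{ba''}$ meets $\overline{ab'}$. Since $\|a'-a''\|<1$, the segments $\overline{ba'}$ and $\overline{ab'}$ are close.

Now regard $F$ as a graph. If $b,b'$ have $k$ common neighbours, at least $k(k-W)/(2W)$ pairs of these lie in a common class, and each such pair gives a close pair in $F$. By convexity, the average $\bar k$ of $k$ over all $\{b,b'\}$ satisfies
$$\bar k\ \ge\ N\binom{2M/N}{2}\Big/\binom N2\ \ge\ \frac{2M^2}{N^3}\ \ge\ 2W.$$
Using convexity again, we obtain at least $\binom N2\bar k^2/(4W)\ge M^4/(4N^4W)$ close pairs, each counted at most six times. ∎

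For the upper bound we need a set of vertices in $\mathbb R^3$ which has dimension greater than one, but whose differences avoid certain directions. Such a set must have differences nearly parallel to any given plane. We can, however, control which direction within the plane they take. The construction below is modelled on the standard packing of $m^{3/2}$ tripods in a cube of side $m$ (see [11]).

**Lemma 2.4.** *Let $T$ be an integer $3\times3$ matrix and let $\eta>0$. Let $\mathcal P$ be a finite set of rational planes through the origin such that, for each $\Pi\in\mathcal P$,*
$$\Pi_T=\{w\in\Pi:Tw\in\Pi\}$$
*is a line. There are $B_0,L_0$ such that, for all integers $B\ge B_0$ and $L\ge L_0$, we can find a compact set $Z$ of unit vectors and sets $S_h\subset\mathbb Z^3$, $h\ge1$, satisfying:*

1. *$|S_h|=L^{3h}$, and every $s\in S_h$ has $\|s\|\le(BL^2)^h$;*
2. *$(s-s')/\|s-s'\|\in Z$ for all distinct $s,s'\in S_h$;*
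3. *for $\Pi\in\mathcal P$, every vector of $Z\cap\Pi$ is within $\eta$ of $\Pi_T$.*

*Proof.* Choose an integer normal $\nu$ for each plane, and let $\nu_*$ be the largest of their lengths. Fix an integer $p>\sqrt3\,\|T\|\nu_*$, and put
$$B_0=16p\nu_*,\qquad\Lambda=BL^2,\qquad\sigma(w)=pLw+Tw.$$
The map $\sigma$ is injective, and $\|\sigma(w)\|\le4pL^2$ when $\|w\|_\infty\le L$. Define
$$S_h=\Big\{\sum_{k=0}^{h-1}\Lambda^k\sigma(w_k):w_k\in\{1,\dots,L\}^3\Big\}.$$
Its points have norm at most $\Lambda^h$. If two expansions last differ in place $k$, their difference is $\Lambda^k(\sigma(w)+\zeta)$, where
$$w\in\mathbb Z^3\setminus\{0\},\qquad\|w\|_\infty\le L,\qquad\|\zeta\|\le\frac1{2\nu_*}. \tag{2}$$
Here we used $4pL^2/(\Lambda-1)\le8p/B$. As $\sigma(w)$ is a non-zero integer vector, $\sigma(w)+\zeta\neq0$. Let $Z$ be the set of directions of all vectors $\sigma(w)+\zeta$ subject to (2). This set is compact, and we have proved 1 and 2.

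Suppose $\sigma(w)+\zeta\in\Pi$. The integer $\langle\nu,\sigma(w)\rangle$ has absolute value at most $1/2$, so
$$pL\langle\nu,w\rangle=-\langle\nu,Tw\rangle.$$
The right side has absolute value less than $pL$. Both sides therefore vanish, which says that $w\in\Pi_T$. Now $\sigma(w)+\zeta$ is within $(\|T\|+1)\|w\|$ of this line and has length at least $(pL-\|T\|-1)\|w\|$. This gives 3 once $L$ is large. ∎

## 3. Counting Admissible Graphs

We will show that there are too few small admissible embeddings to account for all regular graphs. Barát, Matoušek and Wood [3] used a count of this kind for straight-line drawings in the plane. As in [18], once the vertices are placed, we view compatible edges as independent sets in the graph of close pairs. We control these sets by the method of Kleitman and Winston [14], and include the proof of the form we need. Set
$$q=(\log N)^3/N.$$

**Lemma 3.1.** *Let $N$ be large, and let $\Gamma$ be a graph with at most $N^2$ vertices. Suppose that every set $F$ of more than $M$ vertices spans at least $q|F|^2$ edges. Then there are at most $\exp(6N/\log N)$ sets, called containers, each of size at most $M+N$, such that every independent set of $\Gamma$ lies in one of them.*

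*Proof.* Order the vertices of $\Gamma$. Given an independent set $I$, start with $F=V(\Gamma)$. While $|F|>M$, take the first $e\in F$ with at least $q|F|$ neighbours in $F$. If $e\notin I$, delete it from $F$. If $e\in I$, record it, and delete it and its neighbours from $F$.

Each recorded vertex multiplies $|F|$ by at most $1-q$, so the recorded set $J$ has size at most $z=1+2N/(\log N)^2$. The whole process can be replayed from $J$, and at its end $I\subset J\cup F$. There are at most $(N^2+1)^z$ possibilities for $J$. ∎

The next lemma says when a family of containers is too small to capture a random regular graph.

**Lemma 3.2.** *Let $a\ge0$, $1\le m<2$ and $0<b\le\Delta/2$ satisfy $a<(2-m)b$. Let $\mathcal F$ be a family of at most $N^{(a+o(1))N}$ graphs on $\{1,\dots,N\}$, each with at most $N^{m+o(1)}$ edges. Then almost every $\Delta$-regular graph shares fewer than $bN$ edges with each member of $\mathcal F$.*

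*Proof.* There are $N^{(\Delta/2+o(1))N}$ graphs which are $\Delta$-regular [5]. To specify an exceptional one, choose a member of $\mathcal F$, then $h=\lceil bN\rceil$ of its edges, and then $k=\Delta N/2-h$ further edges. The last two choices can be made in at most
$$\big(eN^{m+o(1)}/h\big)^h=N^{((m-1)b+o(1))N}\qquad\text{and}\qquad N^{2k}/k!\le e^NN^k$$
ways. The total is $N^{(\Delta/2+a-(2-m)b+o(1))N}$, which is a vanishing proportion. ∎

Lemma 2.2 applies to edges whose length is comparable to the size of the region containing them. An arbitrary embedding may have clusters at many scales, so we must find such edges. We use a standard property of random regular graphs [13, Theorem 4.16]:

> For every $\tau>0$ there is $\xi>0$ such that, in almost every $\Delta$-regular graph, each set $U$ of at most $\xi N$ vertices spans at most $(1+\tau)|U|$ edges.

Call the points of $n^{-1/2}\mathbb Z^n$ *lattice points*.

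**Lemma 3.3.** *For each $\tau>0$ there are $A,C$ such that almost every $\Delta$-regular graph $G$ has the following property. Suppose $1\le r\le N$, and $G$ has a $1$-thick embedding on lattice points with at most $\tau N$ edges longer than $r$. Then $G$ has a subgraph $H$ such that:*

1. *$H$ has at least $(\Delta/2-1-3\tau)N$ edges;*
2. *$H$ has a $1$-thick embedding on lattice points within $Cr$ of the origin;*
3. *the edges of $H$ split into at most $C\log N$ matchings, and for each matching there are a power of two $\ell\in[6,r]$ and a vertex $v$ of $H$ such that its edges have lengths in $[\ell,2\ell]$ and lie in the ball of radius $A\ell$ about $v$.*

*Proof.* Take $\xi$ as above, and fix an integer $j\ge1$ with $n\Delta2^{-j}\le\tau$. Discard the edges longer than $r$. For each remaining edge $e$, let $\ell(e)$ be the largest power of two not exceeding its length. Let $\ell_*$ be the largest power of two not exceeding $r$.

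Consider nested dyadic grids of half-open cubes with sides $1,2,\dots,2^j\ell_*$, translated by a uniformly random vector in $[0,2^j\ell_*)^n$. The probability that $e$ lies in no cube of side $2^j\ell(e)$ is at most $n2^{1-j}$. Fix a translation for which this happens to at most $\tau N$ edges, and discard them. Each remaining edge lies in a cube $Q(e)$ of side $2^j\ell(e)$.

Call a cube *heavy* if it contains more than $\xi N$ vertices, and *light* otherwise. The maximal light cubes are disjoint, so together they contain at most $(1+\tau)N$ edges. Discard the edges for which $Q(e)$ is light. The number of edges left is as required in 1.

There are fewer than $1/\xi$ heavy cubes of each size, and $O(\log N)$ sizes. Group the remaining edges by $Q(e)$, and split each group into at most $2\Delta$ matchings. A heavy cube contains more than $\xi N$ points at mutual distance at least $1$, so $\ell(e)\ge6$ when $N$ is large. This gives 3, with $A=2^j\sqrt n$.

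Finally, each remaining edge lies in a heavy cube of the largest size. Let $H$ consist of these edges and all vertices in those cubes. There are fewer than $1/\xi$ such cubes, each of side at most $2^jr$. Translate them by lattice vectors so that they are at least $1$ apart and within $Cr$ of the origin. This gives 2 and preserves 3. ∎

Define
$$\alpha(n,\Delta)=\frac{(n+1)(\Delta-2)}{n\big((n-1)(\Delta-2)+2\big)}.$$
We have $\alpha(n,\Delta)>1/(n-1)$ exactly when $(n-1)(\Delta-2)>2n$. This holds for $\Delta\ge6$ when $n=3$, and for $\Delta\ge5$ when $n\ge4$.

**Theorem 3.4.** *Suppose $(n-1)(\Delta-2)>2n$ and $\beta<\alpha(n,\Delta)$. There is $c>0$ such that almost every $\Delta$-regular graph $G$ on $N$ vertices has the following property. For all $R\ge12\varepsilon>0$, every admissible embedding of $G$ in $\mathbb R^n$ has at least $cN$ edges longer than $\varepsilon N^\beta$, and each of its $\varepsilon$-samples has at least $cN^{1+\beta}$ points.*

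*Proof.* We may assume $\beta>1/(n-1)$. Put
$$r=N^\beta,\qquad m=(n-1)(n\beta-1).$$
Then $m>(n-1)\beta>1$. The inequality $\beta<\alpha(n,\Delta)$ is equivalent to $n\beta<(2-m)(\Delta/2-1)$. In particular $m<2$, and we can choose $\tau>0$ so that
$$n\beta<(2-m)b,\qquad\text{where }b=\Delta/2-1-3\tau. \tag{3}$$

We build a family $\mathcal F$, using the constants of Lemma 3.3. First choose an injective map from a subset of $\{1,\dots,N\}$ to the lattice points within $Cr$ of the origin, and call its image $X$. There are at most $N^{(n\beta+o(1))N}$ choices. Next choose a list of at most $C\log N$ pairs $(\ell,v)$, with $\ell\in[6,r]$ a power of two and $v\in X$. There are $N^{O(\log N)}$ such lists.

For each pair in the list, form a graph $\Gamma_{\ell,v}$. Its vertices are the clear segments with length in $[\ell,2\ell]$ lying in the ball of radius $A\ell$ about $v$, and its edges are the close pairs. By Lemma 2.2, it satisfies the hypothesis of Lemma 3.1 with
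$$M=C\big((qr^n)^{n-1}+r^{n-1}\big)=N^{m+o(1)}.$$
Choose one container for each entry of the list. This can be done in $e^{O(N)}$ ways. The union of the chosen containers is a graph on $\{1,\dots,N\}$ with at most $N^{m+o(1)}$ edges, and $\mathcal F$ consists of all graphs so obtained. By (3) and Lemma 3.2, almost every $G$ shares fewer than $bN$ edges with each of them.

Take such a $G$ which also satisfies Lemma 3.3. Suppose it has an admissible embedding with at most $\tau N$ edges longer than $\varepsilon N^\beta$. Scale by $2/(5\varepsilon)$ to obtain a $2$-thick embedding, and move each vertex to a nearest lattice point. Every point of the graph moves by at most $1/2$. The result is $1$-thick and, for large $N$, has at most $\tau N$ edges longer than $r$.

Let $H$ be given by Lemma 3.3. Its edges are clear with respect to its vertex set, and each of its matchings is independent in the corresponding $\Gamma_{\ell,v}$. Hence $H$ is contained in a member of $\mathcal F$. As $H$ has at least $bN$ edges, this is a contradiction. The bound on samples follows from Lemma 2.1(a). ∎

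It is helpful to write
$$\frac1{\alpha(n,\Delta)}=n-2+\frac2{n+1}+\frac{2n}{(n+1)(\Delta-2)}.$$
With bends, a ball of radius $r$ accommodates every graph of bounded degree with up to about $r^{n-1}$ vertices. With straight edges, Theorem 3.4 and Proposition 5.1 below show that this number is $r^{n-2+O(1/n+1/\Delta)}$. For large $n$ and $\Delta$, straightness costs almost exactly one dimension.

## 4. A Small Embedding and Its Correctness

In this section $n=3$ and $G$ has maximum degree at most $\Delta$. Colour its vertices with $\chi=\Delta^2+1$ colours so that vertices at distance one or two receive different colours. The edges between any two colour classes then form a matching.

We place each colour class along a short line near a point of the moment curve, as a sequence of blocks. Each block is part of a set from Lemma 2.4. The shape of a block separates edges which leave it for different colours. To separate edges which leave it for the same colour, we arrange that they fan out in the correct order.

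The moment curve is a standard choice in three-dimensional graph drawing [8]. We need a further property of it. Let
$$\gamma(s)=(s,s^2,s^3),\qquad c_i=\gamma(i),\qquad u_{ij}=c_j-c_i\qquad(1\le i,j\le\chi).$$
Any four of the $c_i$ are affinely independent. We have $u_{ij}=A_i\gamma(j-i)$, where
$$A_i=\begin{pmatrix}1&0&0\\2i&1&0\\3i^2&3i&1\end{pmatrix}.$$
Put $E=\operatorname{diag}(1,2,3)$ and $T_i=A_iEA_i^{-1}$. Each $T_i$ is an integer matrix.

**Lemma 4.1.** *For distinct $i,j,k$, let $\Pi_{ijk}$ be the plane spanned by $u_{ij}$ and $u_{ik}$. Then $(\Pi_{ijk})_{T_i}$ is the line spanned by*
$$\frac{u_{ij}}{(j-i)^2}+\frac{u_{ik}}{(k-i)^2}.$$

*Proof.* Put $s=j-i$ and $t=k-i$. Direct expansion gives
$$\det\big(\gamma(s),\ \gamma(t),\ E(x\gamma(s)+y\gamma(t))\big)=st(t-s)^2\,(yt^2-xs^2).$$
This vanishes exactly when $xs^2=yt^2$. Now apply $A_i$. ∎

What matters is that the two coefficients have the same sign. Two edges leaving a block in directions $u_{ij}$ and $u_{ik}$ can only meet if the difference of their starting points has coefficients of opposite signs.

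Choose unit vectors $e_1,\dots,e_\chi$, each a multiple of an integer vector, so that for all distinct $i,j,k$,
$$\det(u_{ij},u_{ik},e_i)\ne0,\qquad\det(u_{ij},e_i,e_j)\ne0,\qquad\det(u_{ij},e_j,T_iu_{ij})\ne0. \tag{4}$$
This is possible because each determinant is a non-zero polynomial in the $e_i$. For the third, note that $E\gamma(s)$ is not parallel to $\gamma(s)$ when $s\ne0$.

Let $\Pi_{ij}$ be the plane spanned by $u_{ij}$ and $e_j$. By (4), $(\Pi_{ij})_{T_i}$ is a line which does not contain $u_{ij}$. Choose a linear functional $f_{ij}$ with $f_{ij}(u_{ij})=0$ and $f_{ij}(e_j)=1$.

For each $i$, apply Lemma 2.4 to $T_i$ and all the planes $\Pi_{ijk}$ and $\Pi_{ij}$, using the same $\eta$, $B$ and $L$ for every $i$. Call the resulting sets $Z_i$ and $S^i_h$. For small enough $\eta$, we have:

- **(P1)** each vector of $Z_i\cap\Pi_{ijk}$ has non-zero coefficients of the same sign in the basis $u_{ij},u_{ik}$;
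- **(P2)** no vector of $Z_i$ is parallel to $u_{ij}$.

Let $Y_{ij}$ be the compact set of pairs $(z,z')$ of one of the following types, where $\sigma=\pm1$:

1. $z=\pm e_i$ and $z'=\pm e_j$, with independent signs;
2. $z\in Z_i$ and $z'=\sigma e_j$, with $\sigma f_{ij}(z)\ge0$;
3. $z=\sigma e_i$ and $z'\in Z_j$, with $\sigma f_{ji}(z')\ge0$.

The next lemma provides all the distance estimates we need between nearby edges.

**Lemma 4.2.** *For all sufficiently small $\lambda>0$ the following hold. Here $i,j,k$ are distinct, and a tilde denotes any vector within $\lambda$ of the one named.*

(a) *If $z\in Z_i\cup\{\pm e_i\}$ and $p,x,y\ge0$, then $\|p\tilde z+x\tilde u_{ij}-y\tilde u_{ik}\|\ge\lambda p$.*

(b) *If $(z,z')\in Y_{ij}$, $x,y\ge0$ and $w\in\mathbb R$, then $\|x\tilde z+y\tilde z'+w\tilde u_{ij}\|\ge\lambda(x+y)$.*

*Proof.* It suffices to show that, without the tildes, each combination vanishes only when all its coefficients do. Indeed, compactness then bounds its norm below by $2\lambda$ times the sum of the absolute values of the coefficients. The tildes change it by at most $\lambda$ times that sum.

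Suppose $pz+xu_{ij}-yu_{ik}=0$. If $p>0$, then $z\in\Pi_{ijk}$ has coefficients $-x/p\le0$ and $y/p\ge0$. This is excluded by (4) if $z=\pm e_i$, and by (P1) if $z\in Z_i$. So $p=0$, and then $x=y=0$.

Suppose $xz+yz'+wu_{ij}=0$. For type 1, all coefficients vanish by (4). For type 2, applying $\sigma f_{ij}$ gives $x\sigma f_{ij}(z)+y=0$. Both terms are non-negative, so $y=0$. Then $x=w=0$ by (P2). Type 3 is symmetric to type 2. ∎

We now assign the vertices to blocks. Put $K=L^{3h}$ and $\rho=(BL^2)^h$. For $i\ne j$, number the points of $S^i_h$ from $1$ to $K$ in non-decreasing order of $f_{ij}$, and write $\operatorname{rank}_{ij}(s)$ for the number given to $s$.

**Lemma 4.3.** *Suppose $N$ is large and $K^{\Delta+2}\le N/\log_2N$. We can give each vertex $v$ of colour $i$ a point $s(v)\in S^i_h$, and partition each colour class into a sequence of at most $CN/K$ blocks, so that:*

1. *$s$ is injective on each block;*
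2. *if distinct vertices $a,a'$ in one block of colour $i$ have neighbours $b,b'$ of colour $j$, then $b,b'$ lie in different blocks, and the block of $b$ is the later one exactly when $\operatorname{rank}_{ij}s(a)>\operatorname{rank}_{ij}s(a')$.*

*Proof.* Independently and uniformly, give each vertex $v$ of colour $i$ a point $s(v)\in S_h^i$ and a tag $g(v)\in\{1,\dots,K\}$. Let $J(v)$ be the set of colours of its neighbours, and let $v_j$ be its neighbour of colour $j$. The *signature* of $v$ is
$$\Big(i,\ J(v),\ g(v),\ \big(g(v_j)-\operatorname{rank}_{ij}s(v)\big)_{j\in J(v)}\Big).$$
For given $i$ and $J$ with $|J|=d$, there are at most $K(2K)^d$ signatures.

Fix one of these and a point $s\in S_h^i$. For a vertex $v$ to have this signature and this point, $d+2$ independent uniform variables must take prescribed values. These events are independent as $v$ ranges over colour $i$, since the closed neighbourhoods are disjoint. The number which occur has mean at most $\mu_d=NK^{-d-2}$, and $\mu_d\ge\log_2N$. By Chernoff's bound, it exceeds $6\mu_d$ with probability at most $(e/6)^{6\mu_d}\le N^{-6}$. There are $O(K^{\Delta+2})=O(N)$ pairs of a signature and a point, so we can fix an outcome in which no count exceeds its bound.

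Split the vertices of each signature into at most $6\mu_d$ blocks on which $s$ is injective. The number of blocks of one colour is at most
$$\sum_JK(2K)^{|J|}\cdot6NK^{-|J|-2}\le6\cdot2^{\chi+\Delta}N/K.$$
The tag is constant on each block, and we list the blocks of each colour in non-decreasing order of tag. In the situation of 2, the vertices $a,a'$ have the same signature, so
$$g(b)-g(b')=\operatorname{rank}_{ij}s(a)-\operatorname{rank}_{ij}s(a')\ne0.$$
This proves 2. ∎

**Theorem 4.4.** *For each $\Delta\ge3$ there is $\kappa$ with the following property. If $\beta>1-\frac1{3\Delta+6}$ and $R\ge\kappa\varepsilon$, then every graph with $N$ vertices and maximum degree at most $\Delta$ has an admissible embedding in $\mathbb R^3$ of diameter at most $CRN^\beta$, where $C=C(\Delta,\beta)$. This embedding has an $\varepsilon$-sample with $O((R/\varepsilon)N^{1+\beta})$ points.*

*Proof.* Fix $\theta_0>0$, depending only on $\Delta$, so that all triangles $c_ic_jc_k$ have angles strictly between $\theta_0$ and $\pi-\theta_0$. Fix $B$ as above. The number
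$$\omega=\frac{\log(BL^2)}{\log(L^3)}$$
tends to $2/3$ as $L\to\infty$. Choose $L$ so that $\omega<1$ and $1-\frac{1-\omega}{\Delta+2}<\beta$.

Take $\lambda<1$ as in Lemma 4.2. Make it small enough that the following remain true when each $c_i$ is moved by at most $\lambda$: the triangles have angles in $[\theta_0,\pi-\theta_0]$, and points or segments spanned by disjoint sets of colours are at least $\lambda$ apart.

By adding isolated vertices, we may assume $N$ is large. Take the largest $h$ with $K^{\Delta+2}\le N/\log_2N$, and apply Lemma 4.3. Place a vertex $v$ in the $k$th block of colour $i$ at
$$rc_i+\frac{4k\rho}{\lambda}\,e_i+s(v),\qquad r=C_1N\rho/K.$$
Choose the constant $C_1\ge1$ so that every vertex is within $\lambda r/2$ of its point $rc_i$.

We record two consequences. First, an edge from $a$ of colour $i$ to $b$ of colour $j$ has $b-a=r\tilde u_{ij}$. Second, distinct vertices $a,a'$ of colour $i$ have
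$$a-a'=p\tilde z,\qquad p\ge1. \tag{5}$$
If they are in the same block, then $\tilde z=z\in Z_i$, by Lemma 2.4. Otherwise $z=e_i$ if the block of $a$ is later and $z=-e_i$ if it is earlier, since $\|s(a)-s(a')\|\le2\rho$.

Adjacent edges involve three distinct colours, so their angle lies in $[\theta_0,\pi-\theta_0]$. We claim that two cells with no common vertex are at least $\lambda$ apart. There are three cases.

*No common colour.* The distance is at least $\lambda r$, by our choice of $\lambda$.

*One common colour.* Let $a,a'$ be their vertices of the common colour $i$. The difference between a point of the first cell and a point of the second has the form
$$(a-a')+x\tilde u_{ij}-y\tilde u_{ik},$$
with $i,j,k$ distinct and $x,y\ge0$. If a cell is a vertex, the corresponding coefficient is zero. By (5) and Lemma 4.2(a), the norm is at least $\lambda$.

*Two common colours.* The cells are edges $\overline{ab}$ and $\overline{a'b'}$, with $a,a'$ of colour $i$ and $b,b'$ of colour $j$. Write $a-a'=p\tilde z$ and $b-b'=p'\tilde z'$ as in (5). If neither pair shares a block, then $(z,z')\in Y_{ij}$ is of type 1. If $a,a'$ share a block, Lemma 4.3 shows that $z'=\sigma e_j$, where $\sigma$ is the sign of $\operatorname{rank}_{ij}s(a)-\operatorname{rank}_{ij}s(a')$. Then $\sigma f_{ij}(z)\ge0$, so the pair is of type 2. If $b,b'$ share a block, it is of type 3. For $t,t'\in[0,1]$,
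$$\big((1-t)a+tb\big)-\big((1-t')a'+t'b'\big)=(1-t')p\tilde z+t'p'\tilde z'+(t-t')r\tilde u_{ij}.$$
By Lemma 4.2(b), this has norm at least $\lambda((1-t')p+t'p')\ge\lambda$.

We have constructed a $\lambda$-thick linear embedding of diameter $O(r)$. Since $\rho=K^\omega$ and $K\ge L^{-3}(N/\log_2N)^{1/(\Delta+2)}$,
$$r=C_1NK^{\omega-1}=O(N^\beta).$$
Scale by $1/\lambda$ and apply Lemma 2.1(b). Taking the vertices, and points at spacing $\varepsilon$ along the edges, gives the sample. ∎

## 5. Vertices on a Sphere

Kolmogorov and Barzdin place all vertices on the boundary of their ball. With straight edges and this placement, general position turns out to be nearly optimal. We first record the general position bound, which is a routine variation on [12, Proposition 2.1].

**Proposition 5.1.** *There are $\kappa,C$, depending on $n$ and $\Delta$, such that for $R\ge\kappa\varepsilon$ every graph with $N$ vertices and maximum degree at most $\Delta$ has an admissible embedding with its vertices on a sphere of radius $CRN^{1/(n-2)}$ in $\mathbb R^n$.*

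*Proof.* Colour the graph as in Section 4. Choose $\chi$ disjoint caps on the unit sphere, small enough that triangles with vertices in three different caps have angles in some fixed interval $[\theta_0,\pi-\theta_0]$. Scale the sphere to radius $r$, and place each vertex independently and uniformly in the cap of its colour.

Suppose two cells without a common vertex are less than $1$ apart. Write a nearest point of the first cell as a convex combination of its vertices. One of them has coefficient at least $1/2$. That vertex is within $2$ of the affine span of the other vertices of the two cells, which has dimension at most two.

By Archimedes' theorem, projecting the uniform measure on the sphere to $\mathbb R^{n-2}$ gives the uniform measure on a ball of radius $r$. A uniform point of the sphere is therefore within $2$ of a fixed affine $2$-plane with probability at most $(2/r)^{n-2}$. Each cap is a fixed fraction of the sphere, so the two cells are less than $1$ apart with probability $O(r^{2-n})$.

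Each such event is mutually independent of all but $O(N)$ others. The Lovász local lemma [2] states that events of probability at most $p$, each mutually independent of all but $d$ others, can be avoided simultaneously if $ep(d+1)\le1$. It gives a $1$-thick embedding with $r=CN^{1/(n-2)}$, and Lemma 2.1(b) completes the proof. ∎

**Theorem 5.2.** *Let $n\ge3$, $\Delta\ge3$ and*
$$\beta<\frac{\Delta}{(n-2)\Delta+4(n-1)}.$$
*Almost every $\Delta$-regular graph on $N$ vertices has, for all $R\ge12\varepsilon>0$, no admissible embedding with its vertices on a sphere of radius at most $\varepsilon N^\beta$ in $\mathbb R^n$. Hence the optimal exponent for vertices on a sphere is $\frac1{n-2}-O(1/\Delta)$.*

*Proof.* We may assume $\beta>0$. Put $r=N^\beta$, and fix a set of $O(r^{n-1})$ points on the sphere of radius $r$ such that every point of the sphere is within $1$ of one of them. An embedding as in the statement becomes $5$-thick when scaled to this sphere. It remains $1$-thick when each vertex is moved to a nearest point of the set.

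There are at most $N^{((n-1)\beta+o(1))N}$ injective placements of the vertices on this set. For each, let $\Gamma$ be the graph of close pairs among all segments joining two vertices. By Lemma 2.3, it satisfies the hypothesis of Lemma 3.1 with
$$M=C\big(qN^4r^{n-2}\big)^{1/2}=N^{m+o(1)},\qquad m=\frac{3+(n-2)\beta}{2}.$$

The edges of a $\Delta$-regular graph split into at most $2\Delta$ matchings, and in a $1$-thick embedding each is independent in $\Gamma$. So every graph with such an embedding lies in a union of $2\Delta$ containers. Over all placements, there are at most $N^{((n-1)\beta+o(1))N}$ such unions, each with at most $N^{m+o(1)}$ edges. The hypothesis on $\beta$ is equivalent to
$$(n-1)\beta<(2-m)\Delta/2,$$
so Lemma 3.2 applies with $b=\Delta/2$. The last assertion follows by comparison with Proposition 5.1. ∎

In $\mathbb R^3$, the exponent on a sphere thus lies between $\Delta/(\Delta+8)$ and $1$, compared with $1/2$ when edges may bend.

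## 6. Future Directions

The main remaining problem is the exact exponent for unrestricted vertex positions. In $\mathbb R^3$ our lower bound tends to $2/3$ as $\Delta\to\infty$, and our upper bound tends to $1$. We expect the limit to be $1$, as it is on a sphere, but we have not proved this. The proof of Lemma 2.3 uses the fact that coplanar vertices are in convex position, and Lemma 2.4 shows that a large set can systematically avoid the corresponding crossings.

Our lower bound also leaves out small degrees, since Lemma 3.3 discards roughly $N$ edges. We do not know whether graphs of maximum degree $3$, $4$ or $5$ always have admissible embeddings of diameter $O(RN^{1/2})$ in $\mathbb R^3$. For cubic graphs, Theorem 4.4 gives $RN^{14/15+o(1)}$.

Two further directions are natural for stratified space learning:

1. find the least number of vertices of degree two per edge which restores the Kolmogorov–Barzdin bound, which for $6$-regular graphs in $\mathbb R^3$ is between one and seven;
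2. determine the corresponding cost for the linearly embedded $2$-complexes of [6].
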